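# Exact Worst-Case Convergence of Block and Block Preconditioned SSOR Methods for *H*-Matrices with a Given Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a block partition and consider all complex *H*-matrices whose block Jacobi matrix satisfies $\rho(|J|)\le\nu<1$. For every $0<\omega<2$, the largest spectral radius of block SSOR over this class is determined. It depends on the partition through one integer and is attained by a matrix built from a single cycle. In particular, the known convergence domain for $n$-cyclic matrices is the exact domain of point SSOR for all *H*-matrices of order $n$. We then consider preconditioners that eliminate one block per row, in positions fixed in advance, from the system scaled by its block diagonal. With at least four blocks, pairing consecutive blocks is shown to be optimal in the worst case. Two examples illustrate the results.

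## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=(A_{ij})_{i,j=1}^m\in\mathbb C^{n\times n},\tag{1}$$

where $m\ge2$ and $A_{ii}$ is nonsingular of order $n_i$. We call $\pi=(n_1,\dots,n_m)$ the partition. Write $A=D-L-U$, with $D$ block diagonal and $L$, $U$ strictly block lower and upper triangular, and put

$$E=D^{-1}L,\qquad F=D^{-1}U,\qquad J=E+F.$$

For $0<\omega<2$ and $c=1-\omega$, the block SSOR iteration matrix is

$$\mathscr L_\omega(A)=(I-\omega F)^{-1}(cI+\omega E)(I-\omega E)^{-1}(cI+\omega F).\tag{2}$$

A *pattern* is a map $k$ of $\{1,\dots,m\}$ into itself with $k(i)\ne i$. Following work of Alanelli and Hadjidimos [2], Pu and Wang [1] studied SSOR for the system $PAx=Pb$, where

$$P=I+S,\qquad S_{i,k(i)}=-\alpha_iA_{ii}^{-1}A_{i,k(i)},\tag{3}$$

and the other blocks of $S$ are zero. Their theorems concern *H*-matrices and $0<\omega\le1$, and leave both $\pi$ and $k$ arbitrary. We ask what these two choices do. *How much over-relaxation does a given partition tolerate, and which pattern improves this most?*

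For $0<\nu<1$, let $\mathcal H_\pi(\nu)$ be the set of complex *H*-matrices with partition $\pi$ and $\rho(|J|)\le\nu$. Alefeld and Varga [3] proved that point SSOR converges on this class for $\omega<2/(1+\nu)$. Neumaier and Varga [4] improved this to

$$\omega<2\quad(\nu\le\tfrac12),\qquad \omega<\frac{2}{1+\sqrt{2\nu-1}}\quad(\nu>\tfrac12),\tag{4}$$

and showed that the upper limit cannot be raised when the order $n$ is unrestricted; the boundary is treated in [5]. Larger domains are known for special zero structures: red-black matrices [6] and $p$-cyclic matrices [7, 8]. Hadjidimos and Neumann [8] also found that the $p$-cyclic domains intersect in the Neumaier–Varga domain.

We assume no zero structure. We prove that the worst-case spectral radius on $\mathcal H_\pi(\nu)$ is governed by

$$p(\pi)=2+\sum_{i=2}^{m-1}\min\{n_i,2\},\tag{5}$$

and that the exact convergence domain is the $p(\pi)$-cyclic one. This strictly enlarges (4) for every fixed partition, and it explains the coincidence found in [8]. The main step is Lemma 5, which bounds matrices of arbitrary structure by a single cycle.

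For $m\ge4$ and systems scaled so that $D=I$, we then minimize the worst-case spectral radius over all preconditioners (3). The optimum replaces $p(\pi)$ by $m-2$ or $m-1$, and we determine which. Thus the best pattern roughly halves $p(\pi)$ when all $n_i\ge2$, but lowers it only from $n$ to $n-2$ for the point method. These are statements about the worst matrix of a class, with the pattern fixed beforehand. Choosing the eliminated entries for an individual matrix was studied, for the Jacobi and Gauss–Seidel methods, in [9].

## 2. Preliminaries

Inequalities and moduli are entrywise, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the maximum norm. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *H-matrix* if $\langle A\rangle$ is a nonsingular *M*-matrix.

**Lemma 1** (see [10]).

(a) *If $B\ge0$ and $\rho(B)<\nu'$, then $Bv\le\nu'v$ for some $v>0$. Conversely, such a $v$ implies $\rho(B)\le\nu'$.*

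(b) *$A$ is an H-matrix if and only if $\langle A\rangle v>0$ for some $v>0$.*

Every *H*-matrix lies in some $\mathcal H_\pi(\nu)$, because $|D^{-1}|\le\langle D\rangle^{-1}$ and $\langle A\rangle=\langle D\rangle-|L+U|$ is a regular splitting. Let $\mathcal H^0_\pi(\nu)$ be the subclass with $D=I$. If $A\in\mathcal H_\pi(\nu)$, then $D^{-1}A\in\mathcal H^0_\pi(\nu)$, and the two have the same iteration matrix (2).

For $\lambda\ne c^2$ and either square root of $\lambda$, define

$$\varphi=\frac{\omega(\lambda+c)}{\lambda-c^2},\qquad \psi=\frac{(1-c^2)\sqrt\lambda}{\lambda-c^2}.\tag{6}$$

For rational $q\ge2$, let $\Lambda_q$ consist of $c^2$ and of all other $\lambda$ with $|\lambda|\ge c^2$ and

$$(\nu|\psi|)^2\max\{1,\nu|\varphi|\}^{q-2}\ge1.\tag{7}$$

This set is compact and grows with $q$. Hence

$$R_q=R_q(\nu,\omega)=\max\{|\lambda|:\lambda\in\Lambda_q\}\tag{8}$$

is nondecreasing in $q$.

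**Lemma 2.** *A number $\lambda\notin\{0,c^2\}$ is an eigenvalue of $\mathscr L_\omega(A)$ if and only if there is $(x,y)\ne(0,0)$ with*

$$y=\varphi Ey+\psi Fx,\qquad x=\psi Ey+\varphi Fx.\tag{9}$$

*Proof.* The equation $\mathscr L_\omega z=\lambda z$ is equivalent to the existence of $y$ with

$$y-cz=\omega(Ey+Fz),\qquad \lambda z-cy=\omega(Ey+\lambda Fz).$$

Here $z=0$ forces $y=0$. Since $\lambda\ne c^2$, these equations are equivalent to

$$\begin{aligned}(\lambda-c^2)y&=\omega(\lambda+c)Ey+(1-c^2)\lambda Fz,\\ (\lambda-c^2)z&=(1-c^2)Ey+\omega(\lambda+c)Fz.\end{aligned}$$

Now put $x=\sqrt\lambda\,z$. □

A *closed walk* of length $\ell$ is a cyclic sequence $i_1,\dots,i_\ell$ of block indices in which consecutive terms differ. A *peak* is a term larger than both its neighbours. A walk with $h$ peaks changes direction $2h$ times. It *fits* $\pi$ if each index $i$ occurs at most $n_i$ times.

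Equation (10) below is the known eigenvalue relation for cyclic matrices [7, 11]. We derive it in the form needed here.

**Lemma 3.** *Suppose that two closed walks fit $\pi$, the first of length $2$ and the second with $\ell/h\ge q$. Then each $\lambda\in\Lambda_q$ is an eigenvalue of $\mathscr L_\omega(A)$ for some $A\in\mathcal H^0_\pi(\nu)$ whose nonzero off-diagonal blocks $A_{ij}$ all correspond to steps $i\to j$ of one of the walks.*

*Proof.* For $\lambda=c^2$ take $A=I$. Otherwise $\lambda\ne0$. Choose the first walk if $\nu|\psi|\ge1$, and the second if not. In the latter case (7) forces $\nu|\varphi|>1$. So in both cases the chosen walk satisfies $\nu^\ell|\varphi|^{\ell-2h}|\psi|^{2h}\ge1$, and there is $\mu$ with $|\mu|\le\nu$ and

$$\mu^\ell\varphi^{\ell-2h}\psi^{2h}=1.\tag{10}$$

Choose distinct coordinates $r_j$, with $r_j$ in block $i_j$. Let $C$ have ones in the positions $(r_j,r_{j+1})$, taken cyclically, and zeros elsewhere. Then $A=I-\mu C\in\mathcal H^0_\pi(\nu)$.

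Put $\theta_j=\psi$ if the walk changes direction at its $j$th term, and $\theta_j=\varphi$ otherwise. By (10), the cyclic recursion $w_j=\mu\theta_{j+1}w_{j+1}$ has a nonzero solution. Let the entries of $(y,x)$ at $r_j$ be $(\varphi w_j,\psi w_j)$ if $i_{j+1}<i_j$, and $(\psi w_j,\varphi w_j)$ if $i_{j+1}>i_j$. Let all other entries be zero. Then $Ey+Fx$ has entry $w_j$ at $r_j$, and (9) holds. □

**Lemma 4.** *Let $A\in\mathcal H_\pi(\nu)$, and suppose that $\mathscr L_\omega(A)$ has an eigenvalue $\lambda\notin\Lambda_q$ with $|\lambda|\ge c^2$. Then there are a matrix $B\ge0$ with the zero pattern of $J$ and $Be\le e$, vectors $x,y\ge0$ not both zero, and numbers $t\ge1$, $\tau>0$ such that*

$$y\le tB_Ly+\tau B_Ux,\qquad x\le\tau B_Ly+tB_Ux,\tag{11}$$

$$\tau^2t^{q-2}<1,\qquad t<2+\tau.\tag{12}$$

*Here $B_L$ and $B_U$ are the strictly block lower and upper parts of $B$.*

*Proof.* We have $\lambda\notin\{0,c^2\}$. Take $\nu'\in(\nu,1)$ and put $t=\max\{1,\nu'|\varphi|\}$ and $\tau=\nu'|\psi|$. Since (7) fails, the first inequality of (12) holds when $\nu'$ is close to $\nu$. The identity $\varphi=\omega+c\psi/\sqrt\lambda$ gives $|\varphi|\le\omega+|\psi|$, and the second follows.

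By Lemma 1, $|J|v\le\nu'v$ for some $v>0$. Let $V=\operatorname{diag}(v)$ and $B=V^{-1}|J|V/\nu'$. Taking moduli in (9) gives (11) for the vectors $V^{-1}|x|$ and $V^{-1}|y|$. □

**Lemma 5.** *Let $B=B_L+B_U\ge0$, $Be\le e$, $t\ge1$ and $\tau>0$. If $n_i=1$ for some $1<i<m$, assume also that $t\le(3+\sqrt5)/2$. If (11) has a nonnegative solution $(x,y)\ne(0,0)$, then*

$$\tau^2t^{p(\pi)-2}\ge1.$$

*Proof.* We may assume $\tau<1$. Let $x_i,y_i$ be the block components of $x,y$, and set

$$\xi=\max_{i\ge2}\|x_i\|,\quad \eta=\max_{i\le m-1}\|y_i\|,\quad X=\max\{\xi,\tau\eta\},\quad Y=\max\{\eta,\tau\xi\}.$$

If $\xi=\eta=0$, then (11) gives $x=y=0$. Hence $X,Y>0$. Define

$$\begin{aligned}Y_i&=\max\{\tau X,\|y_1\|,\dots,\|y_i\|\},&&1\le i\le m-1,\\ X_i&=\max\{\tau Y,\|x_i\|,\dots,\|x_m\|\},&&2\le i\le m.\end{aligned}$$

The first and last block rows of (11) give $\|y_1\|\le\tau\xi$ and $\|x_m\|\le\tau\eta$. Together with $\tau<1$, this yields

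$$Y_1=\tau X,\qquad Y_{m-1}=Y,\qquad X_m=\tau Y,\qquad X_2=X.$$

The ratios $f_i=Y_i/Y_{i-1}\ge1$ and $g_i=X_i/X_{i+1}\ge1$ therefore satisfy

$$\prod_{i=2}^{m-1}f_ig_i=\tau^{-2}.\tag{13}$$

It remains to prove that $f_ig_i\le t^{\min\{n_i,2\}}$.

Fix $1<i<m$ and write $f=f_i$, $g=g_i$. Then

$$\tau X_{i+1}=\frac{\tau X_i}{g}\le\frac{Y_1}{g}\le\frac{Y_{i-1}}{g},\qquad \tau Y_{i-1}=\frac{\tau Y_i}{f}\le\frac{X_m}{f}\le\frac{X_{i+1}}{f}.$$

Let $r$ be a coordinate in block $i$, and let $\beta\in[0,1]$ be the sum of row $r$ of $B_L$. Row $r$ of $B_U$ has sum at most $1-\beta$. By (11), the entries $y(r)$ and $x(r)$ satisfy

$$\frac{y(r)}{Y_{i-1}}\le t\beta+\frac{1-\beta}{g},\qquad \frac{x(r)}{X_{i+1}}\le t(1-\beta)+\frac{\beta}{f}.\tag{14}$$

Both right sides are at most $t$, so $f\le t$ and $g\le t$. This proves the claim if $n_i\ge2$, and also if $f=1$ or $g=1$.

Now let $n_i=1$ and $f,g>1$. The left sides of (14) are then $f$ and $g$, with the same $\beta$ in both inequalities. Thus

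$$fg-1\le\beta(tg-1),\qquad fg-1\le(1-\beta)(tf-1).$$

Put $w=\sqrt{fg}>1$. Multiplying, and using $\beta(1-\beta)\le\frac14$ and $f+g\ge2w$, we obtain

$$(w^2-1)^2\le\tfrac14(tw-1)^2,$$

that is, $2w-1/w\le t$. On the other hand, $\sigma=\sqrt t$ lies in $[1,(1+\sqrt5)/2]$, so

$$2\sigma-\frac1\sigma-t=\frac{(\sigma-1)(1+\sigma-\sigma^2)}{\sigma}\ge0.$$

The function $2w-1/w$ is strictly increasing. Hence $w\le\sigma$ and $fg\le t$. □

## 3. Convergence Results

**Theorem 6.** *Let $m\ge2$, $0<\nu<1$, $0<\omega<2$ and $p=p(\pi)$. As $A$ ranges over $\mathcal H_\pi(\nu)$, the eigenvalues of $\mathscr L_\omega(A)$ of modulus at least $(1-\omega)^2$ fill exactly the set $\Lambda_p$. In particular,*

$$\max_{A\in\mathcal H_\pi(\nu)}\rho(\mathscr L_\omega(A))=R_p(\nu,\omega).\tag{15}$$

*Proof.* Consider the closed walk that ascends through $1,2,\dots,m$ and descends through the indices $1<i<m$ with $n_i\ge2$. It fits $\pi$, has one peak and has length $p$. The closed walk $(1,2)$ also fits. By Lemma 3, every point of $\Lambda_p$ occurs as an eigenvalue.

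Suppose that some eigenvalue with $|\lambda|\ge c^2$ lies outside $\Lambda_p$, and apply Lemma 4 with $q=p$. If $n_i=1$ for some $1<i<m$, then $p\ge3$. With $\sigma=\sqrt t$, (12) then gives $\tau<1/\sigma$ and $\sigma^2<2+1/\sigma$. The latter means

$$(\sigma+1)(\sigma^2-\sigma-1)<0,$$

so $t<(3+\sqrt5)/2$. Lemma 5 therefore applies in all cases, and it contradicts (12). Since $R_p\ge c^2$, (15) follows. □

We next make the condition $R_q<1$ explicit. For integer $q$, the resulting domain is that of the $q$-cyclic theory [7, 8]; what is new is that, by Theorem 6, it governs the whole class. We include the computation because Section 4 allows rational $q$.

**Theorem 7.** *Let $q\ge2$ be rational and $0<\nu<1$.*

(a) *If $0<\omega\le1$, then, independently of $q$,*

$$R_q=\tfrac14\Big(\nu(1-c^2)+\sqrt{\nu^2(1-c^2)^2+4c^2}\Big)^2<1.$$

(b) *If $1<\omega<2$, put $\kappa=\omega^2/(\omega-1)>4$, and let $u_*$ be the point of $[0,4/(\kappa(\kappa-4))]$ nearest to $((q-2)\kappa-q)/(2\kappa)$. Then $R_q<1$ if and only if*

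$$\nu<\nu_q(\omega):=(1+u_*)^{1/2}(1+\kappa u_*)^{1/q-1/2}.\tag{16}$$

(c) *$R_q<1$ for all $0<\omega<2$ if and only if*

$$\nu<\nu_q^*:=\frac{q}{2(q-1)^{1-1/q}}.\tag{17}$$

*Proof.* For $r=|\lambda|>c^2$ we have

$$|\psi|\le\frac{(1-c^2)\sqrt r}{r-c^2},\tag{18}$$

and the right side is at most $1$ when $r\ge1$.

(a) Let $\lambda\in\Lambda_q$ with $r>c^2$. By (7), $\nu\max\{|\varphi|,|\psi|\}\ge1$. Since $c\ge0$, we have $|\varphi|\le\omega(r+c)/(r-c^2)$, which is at most $1$ for $r\ge1$. So $r<1$. Then $r+c\le(1+c)\sqrt r$, and the bound (18) holds for $|\varphi|$ too. Hence $r-c^2\le\nu(1-c^2)\sqrt r$. The largest such $r$ is the stated number, and it belongs to $\Lambda_2\subseteq\Lambda_q$.

(b) For $|\lambda|\ge1$ we have $\nu|\psi|<1$, so (7) is equivalent to $\nu^q|\varphi|^{q-2}|\psi|^2\ge1$. The functions $\varphi$ and $\psi^2$ are holomorphic on $|\lambda|\ge1$, including infinity. Write $q=\ell/h$ with positive integers $\ell,h$. The maximum principle, applied to $\varphi^{\ell-2h}\psi^{2h}$, reduces the question to $|\lambda|=1$. On this circle,

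$$|\psi|^2=\frac1{1+u},\qquad|\varphi|^2=\frac{1+\kappa u}{1+u},\qquad u=\frac{c^2|\lambda-1|^2}{(1-c^2)^2},\tag{19}$$

and $u$ ranges over $[0,4/(\kappa(\kappa-4))]$. Thus $R_q<1$ if and only if $\nu^{2q}\Phi(u)<1$ on this interval, where

$$\Phi(u)=(1+\kappa u)^{q-2}(1+u)^{-q}.$$

The derivative $\Phi'$ has the sign of $(q-2)\kappa-q-2\kappa u$, so the maximum is at $u_*$.

(c) By (a), only $\omega>1$ matters. Put $z=1+\kappa u$. The range of $u$ gives $0\le\kappa(z-1)\le4z$, and hence $1+u\ge(1+z)^2/(4z)$. Therefore

$$\sqrt{\Phi(u)}\le\frac{2^qz^{q-1}}{(1+z)^q}\le\frac{2^q(q-1)^{q-1}}{q^q}=(\nu_q^*)^{-q}.$$

For $q>2$, both inequalities are equalities at $\lambda=-1$ when $\omega/(2-\omega)=\sqrt{q-1}$. For $q=2$ we have $\nu_2^*=1$, and the upper bound suffices. □

For $\omega>1$, condition (4) reads $\nu<\nu_\infty:=(1+c^2)/\omega^2=1/|\varphi(-1)|$. By (19), $|\varphi|\le1/\nu_\infty$ and $|\psi|\le1$ on the unit circle. Hence

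$$\nu_q(\omega)\ge\nu_\infty^{\,1-2/q}>\nu_\infty,$$

so every fixed partition has a strictly larger domain than (4). Evaluation at $\lambda=-1$ shows that $\nu_q(\omega)\to\nu_\infty$ as $q\to\infty$.

## 4. Comparison Results of Spectral Radius

Throughout this section $m\ge4$, $0<\nu<1$ and $0<\omega<2$. We apply (3) after scaling the system so that $D=I$. For the point partition this is the unit diagonal hypothesis of [1]. Define

$$W(k,\alpha)=\sup_{A\in\mathcal H^0_\pi(\nu)}\rho(\mathscr L_\omega(PA)),\tag{20}$$

with the value $\infty$ if some $PA$ has a singular diagonal block. The parameters $\alpha_i$ may be complex and may depend on $A$. We write $\alpha=\mathbf 1$ when all $\alpha_i=1$.

The next lemma uses the usual positive-vector argument for preconditioners of this type; compare [1, Theorem 8].

**Lemma 8.** *If $A\in\mathcal H^0_\pi(\nu)$ and $0\le\alpha_i\le1$ for all $i$, then $PA\in\mathcal H_\pi(\nu)$. If $\alpha_i=1$, then $(PA)_{i,k(i)}=0$.*

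*Proof.* We have $A=I-J$, $S_{i,k(i)}=\alpha_iJ_{i,k(i)}$ and $PA=I-(J-S+SJ)$. The diagonal blocks of $J$ vanish, which gives the second assertion.

Let $G=|J|-|S|+|S||J|$, so that $|I-PA|\le G$. For $\nu<\nu'<1$, choose $v>0$ with $|J|v\le\nu'v$. Then $Gv\le|J|v\le\nu'v$. Hence $\langle PA\rangle v\ge(I-G)v>0$, and $PA$ is an *H*-matrix.

Let $G_D$ be the block diagonal part of $G$. Since $\rho(G_D)<1$, the block Jacobi matrix $\widetilde J$ of $PA$ satisfies $|\widetilde J|\le(I-G_D)^{-1}(G-G_D)$. Also $(G-G_D)v\le\nu'(I-G_D)v$. Thus $\rho(|\widetilde J|)\le\nu'$, and we let $\nu'\downarrow\nu$. □

Call a walk *admissible* if it has no step $i\to k(i)$. When Lemma 3 is applied to admissible walks, the resulting matrix has $A_{i,k(i)}=0$ for all $i$. For that matrix $P=I$, whatever $\alpha$ is. This is the source of our lower bounds.

**Lemma 9.** *Every pattern has admissible closed walks of the following kinds:*

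(a) *a walk of length $2$;*

(b) *a walk with one peak, no repeated index, and length at least $m-2$;*

(c) *if $m$ is odd, a walk with one peak and length at least $m-1$, in which no index is repeated, except that one odd $j$ with $1<j<m$ may occur twice.*

*Proof.* (a) There are $\binom m2>m$ pairs of indices and only $m$ forbidden steps.

For the other parts, call an admissible sequence a *V-path* if it first decreases strictly and then increases strictly. Either part may be empty. Suppose that its last term $s$ differs from its first two terms. One of those two is not $k(s)$. Joining $s$ to it *closes* the path: we obtain an admissible closed walk with one peak, and lose at most the first term.

(b) Discard the index $k(1)$. List the remaining $i>1$ with $k(i)>i$ in decreasing order, then $1$, then the remaining $i$ with $k(i)<i$ in increasing order. This is a V-path with $m-1\ge3$ distinct terms. Close it.

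(c) Let $j$ be the least odd index for which $k(j)=j+1$ and $k(j+1)=j$ do not both hold; the index $m$ always qualifies. Let $v\ge j$ be the least index with $k(v)<v$. The following is a V-path through $j,\dots,v$ whose last term $s$ has $k(s)\le v$.

- If $v=j$, take $(j)$.
- If $v>j$ and $k(j)\ne v$, take $(v-1,\dots,j,v)$.
- If $k(j)=v$ and $k(v)\ne v-1$, take $(v,v-1,\dots,j)$.
- If $k(j)=v$ and $k(v)=v-1$, then $v\ge j+2$ by the choice of $j$. Take $(v-2,\dots,j,v-1,v)$ if $k(v-1)\ne v$, and $(v,v-2,\dots,j,v-1)$ otherwise.

Now add $i=v+1,\dots,m$ in turn, at the front if $k(i)>i$ and at the end if $k(i)<i$. At each stage the last term $s$ has $k(s)$ at most the largest index present, so every added step is admissible. We obtain a V-path containing each of $j,\dots,m$ once.

If $j=2r+1>1$, then $k$ interchanges the members of each pair $\{2l-1,2l\}$ with $l\le r$. Name these members $z_l,z_l'$, with $z_r\ne k(j)$, and replace the term $j$ by

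$$j,\ z_r,\dots,z_2,z_1,z_2',\dots,z_r',\ j.$$

In all cases we now have a V-path with $m$ terms. If $j=m$, it begins and ends at $m$, and it is a closed walk of length $m-1$ with no repeated index. If $j<m$, then $j\le m-2$, so the last term differs from the first two. Closing the path completes the proof. □

Let $q(k)$ be the largest value of $\ell/h$ over the admissible closed walks in which no index occurs more than twice.

**Theorem 10.** *Let $m\ge4$ and $n_i\ge2$ for all $i$. Then, for every pattern $k$ and all parameters $\alpha$,*

$$W(k,\alpha)\ge W(k,\mathbf 1)=R_{q(k)}.\tag{21}$$

*Proof.* The walks in the definition of $q(k)$ fit $\pi$. Lemmas 3 and 9(a) therefore give $W(k,\alpha)\ge R_{q(k)}$.

Let $\alpha=\mathbf 1$, and suppose that $\rho(\mathscr L_\omega(PA))>R_{q(k)}$. By Lemmas 8 and 4, (11) and (12) hold with $q=q(k)$ and $B_{i,k(i)}=0$. Give the state $(i,-)$ the value $\|y_i\|$ and the state $(i,+)$ the value $\|x_i\|$.

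Since $Be\le e$, (11) shows that each state $(i,d)$ of positive value has a successor $(j,d')$ such that $j\notin\{i,k(i)\}$, $d'$ is the sign of $j-i$, and

$$\operatorname{value}(i,d)\le\theta\operatorname{value}(j,d'),\qquad \theta=\begin{cases}t,&d'=d,\\ \tau,&d'\ne d.\end{cases}$$

Follow successors until a state repeats. The cycle of states so found is an admissible closed walk in which no index occurs more than twice. Multiplying the inequalities around it gives $\tau^{2h}t^{\ell-2h}\ge1$. Since $t\ge1$ and $\ell/h\le q(k)$, this contradicts (12). □

We now allow arbitrary block sizes. Put

$$p^*(\pi)=\begin{cases}m-2,&m\text{ even},\\ m-3+\min\{2,n_3,n_5,\dots,n_{m-2}\},&m\text{ odd}.\end{cases}\tag{22}$$

Define $k_{\rm pair}$ as follows. If $m$ is odd, first set aside an odd index $j$, $1<j<m$, with $n_j$ least, and choose $k_{\rm pair}(j)\neq j$ arbitrarily. Divide the remaining indices (all indices if $m$ is even) into consecutive pairs, and let $k_{\rm pair}$ interchange the members of each pair.

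**Theorem 11.** *For every partition with $m\ge4$, every $0<\nu<1$ and every $0<\omega<2$,*

$$\min_{k,\alpha}W(k,\alpha)=W(k_{\rm pair},\mathbf 1)=R_{p^*(\pi)}.\tag{23}$$

*Proof.* Fix $k$ and $\alpha$. If $p^*(\pi)=m-2$, use the walk of Lemma 9(b), which fits every partition. If $p^*(\pi)=m-1$, then $m$ is odd and $n_j\ge2$ for all odd $1<j<m$, so the walk of Lemma 9(c) fits. In both cases, Lemmas 3 and 9(a) give $W(k,\alpha)\ge R_{p^*(\pi)}$.

Now take $k=k_{\rm pair}$ and $\alpha=\mathbf 1$. Let $\pi'$ be the partition obtained by merging each pair. By Lemma 8, $PA\in\mathcal H_\pi(\nu)$, and both blocks of $PA$ that couple the members of a pair vanish. So $PA$ has the same splitting, the same Jacobi matrix and the same SSOR matrix for $\pi$ and for $\pi'$. Theorem 6 gives $\rho(\mathscr L_\omega(PA))\le R_{p(\pi')}$. Finally, (5) gives $p(\pi')=m-2$ for even $m$, and $p(\pi')=m-3+\min\{n_j,2\}$ for odd $m$. □

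Two patterns from the literature can be compared with this optimum. The experiments of [1] use the cyclic pattern $k_{\rm cyc}(i)=i+1$ for $i<m$, with $k_{\rm cyc}(m)=1$. Elimination of the first block column, as in [2], corresponds to $k_{\rm col}(i)=1$ for $i\ge2$; the value $k_{\rm col}(1)$ plays no role.

**Corollary 12.** *Let $m\ge4$ and $n_i\ge2$ for all $i$. Then*

$$W(k_{\rm pair},\mathbf 1)\le W(k_{\rm cyc},\mathbf 1)\le W(k_{\rm col},\mathbf 1)\le\max_{A\in\mathcal H_\pi(\nu)}\rho(\mathscr L_\omega(A)).$$

*These four numbers equal $R_q$ with, respectively,*

$$q=2\lceil m/2\rceil-2,\qquad\lfloor3(m-1)/2\rfloor,\qquad2m-4,\qquad2m-2.$$

*Proof.* The first and last values come from Theorems 11 and 6. For the other two we use Theorem 10, noting that a walk with $h$ peaks consists of $h$ ascents and $h$ descents.

For $k_{\rm cyc}$, each upward step has size at least $2$. An ascent therefore has at most $\lfloor(m-1)/2\rfloor$ steps, and a descent has at most $m-1$. Both bounds are attained by ascending from $1$ to $m$ in steps of $2$, with a last step of $3$ if $m$ is even, and descending in steps of $1$.

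For $k_{\rm col}$, admissible closed walks avoid the index $1$, so each ascent and each descent has at most $m-2$ steps. The closed walk $(2,3,\dots,m,m-1,\dots,3)$ attains this.

The four values of $q$ are in nondecreasing order for $m\ge4$. □

By Theorem 7(a), all four numbers coincide when $\omega\le1$. The partition and the pattern affect the worst case only under over-relaxation.

## 5. Numerical Examples

**Example 13.** Take the point partition with $n=5$, so that $p=5$, and let $\omega=4/3$. Condition (4) guarantees convergence for $\nu<0.625$. Theorems 6 and 7 give the exact condition

$$\nu<\nu_5^*=(3125/8192)^{1/5}\approx0.8247.$$

To check sharpness directly, let

$$A=\begin{pmatrix}1&-1&0&0&0\\0&1&-1&0&0\\0&0&1&-1&0\\0&0&0&1&-1\\ \frac{3125}{8192}&0&0&0&1\end{pmatrix}.$$

This is an *H*-matrix with $\rho(|J|)=\nu_5^*$, and the vector with entries $z_i=(8/5)^{5-i}$ satisfies $\mathscr L_{4/3}(A)z=-z$. With the pairing preconditioner, convergence holds on the whole class for all $0<\omega<2$ exactly when $\nu<\nu_3^*\approx0.9449$.

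**Example 14.** Let $n=100$. Table 1 lists the threshold $\nu_q^*$, evaluated from (17). Each method converges for every matrix of its class and every $0<\omega<2$ if and only if $\nu<\nu_q^*$. The partition into blocks of order $5$ is the one used in [1]. For comparison, (4) requires $\nu\le1/2$.

Table 1: Exact thresholds for convergence on all of $0<\omega<2$.

| Partition | Pattern ($\alpha=\mathbf 1$) | $q$ | $\nu_q^*$ |
|---|---|---|---|
| point | none | 100 | 0.5288 |
| 20 blocks of order 5 | none | 38 | 0.5647 |
| 20 blocks of order 5 | $k_{\rm col}$ | 36 | 0.5677 |
| 20 blocks of order 5 | $k_{\rm cyc}$ | 28 | 0.5833 |
| 20 blocks of order 5 | $k_{\rm pair}$ | 18 | 0.6197 |
| 4 blocks of order 25 | none | 6 | 0.7846 |
| 4 blocks of order 25 | $k_{\rm pair}$ | 2 | 1 |

By Theorem 11, no fixed pattern and no choice of the $\alpha_i$ improves the entries for $k_{\rm pair}$.

## References

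[1] Z.-N. Pu and X.-Z. Wang, "Block preconditioned SSOR methods for *H*-matrices linear systems," *Journal of Applied Mathematics*, vol. 2013, Article ID 213659, 2013.

[2] M. Alanelli and A. Hadjidimos, "Block Gauss elimination followed by a classical iterative method for the solution of linear systems," *Journal of Computational and Applied Mathematics*, vol. 163, pp. 381–400, 2004.

[3] G. Alefeld and R. S. Varga, "Zur Konvergenz des symmetrischen Relaxationsverfahrens," *Numerische Mathematik*, vol. 25, pp. 291–295, 1976.

[4] A. Neumaier and R. S. Varga, "Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to *H*-matrices," *Linear Algebra and Its Applications*, vol. 58, pp. 261–272, 1984.

[5] A. Hadjidimos and M. Neumann, "A note on the SSOR convergence domain due to Neumaier and Varga," *Linear Algebra and Its Applications*, vol. 107, pp. 207–217, 1988.

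[6] G. Alefeld, "On the convergence of the symmetric SOR method for matrices with red-black ordering," *Numerische Mathematik*, vol. 39, pp. 113–117, 1982.

[7] R. S. Varga, W. Niethammer, and D.-Y. Cai, "*p*-cyclic matrices and the symmetric successive overrelaxation method," *Linear Algebra and Its Applications*, vol. 58, pp. 425–439, 1984.

[8] A. Hadjidimos and M. Neumann, "Precise domains of convergence for the block SSOR method associated with *p*-cyclic matrices," *BIT*, vol. 29, pp. 311–320, 1989.

[9] D. Noutsos and M. Tzoumas, "On optimal improvements of classical iterative schemes for *Z*-matrices," *Journal of Computational and Applied Mathematics*, vol. 188, pp. 89–106, 2006.

[10] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, Pa, USA, 1994.

[11] X. Li and R. S. Varga, "A note on the SSOR and USSOR iterative methods applied to *p*-cyclic matrices," *Numerische Mathematik*, vol. 56, pp. 109–121, 1989.
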